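# Finite Automata, Counting and Universality in Recurrent Leaky Integrate-and-Fire Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the languages that a fixed recurrent network of discrete-time leaky integrate-and-fire (LIF) neurons can recognize in exact arithmetic. We prove a pumping theorem for every network with reset to zero, allowing arbitrary real weights and unlimited time between input symbols. Such networks therefore cannot count and are not Turing complete, and a deterministic context-free language is recognizable if and only if it is regular. We then lift the dynamics to sets of potentials and find the exact leak at which typical networks stop being finite automata: over $q$ input symbols, almost every network is finite-state if and only if all leak factors are at most $1/q$. Reset by subtraction has the same threshold, except possibly at the critical value. Finally, we show that adding a synaptic time constant to six neurons makes the model Turing complete, although every variable still decays.

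## 1 Introduction

The leaky integrate-and-fire (LIF) neuron is the standard unit of trainable spiking neural networks [13]. Each neuron stores a real number but communicates only one bit per step. For conventional recurrent networks, the power of real-valued memory is well understood. Threshold networks are finite automata [12], LSTMs can count [20], and saturated-linear networks are Turing complete [16].

The place of LIF networks in this hierarchy is less clear. Without input, they are periodic for generic parameters [1], which suggests that they are finite automata. With input, this fails for a single neuron.

**Example 1 (One leaky neuron).** A neuron starts at potential $0$, reads bits $a\in\{0,1\}$, updates its potential by $y\mapsto\frac23y+a$, and fires when $y\ge2$. The words that make it fire at least once form a non-regular language. We verify this in Section 5.2.

A leak makes old information small without erasing it, and a threshold can expose arbitrarily small differences. Can a network use this memory to count, or to simulate a Turing machine? When does a typical network have it? Results for generic parameters cannot answer the first question, since simulations may use finely tuned weights. Results without input cannot answer the second. In this paper, we answer both.

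**Contributions.** For networks with reset to zero, we prove the following.

1. Every network satisfies a pumping property that is uniform in the prefix (Theorem 2). No choice of real weights recognizes $\{a^nb^n\}$ or any other non-regular deterministic context-free language.
2. Almost every network over $q$ symbols is finite-state if and only if its largest leak factor $\beta$ satisfies $q\beta\le1$ (Theorems 3 and 4). The threshold does not depend on the number of neurons.
3. If six neurons also carry a decaying synaptic current, every recursively enumerable language becomes recognizable (Theorem 5).

For reset by subtraction we obtain weaker statements: the second result for $q\beta\neq1$, and the inability to count in real time for almost every network.

**Related research.** Cessac [1] proved that input-free LIF networks generically have finitely many periodic attractors. That analysis leaves out parameters for which orbits accumulate on a threshold; see also [2]. Periodicity of a single input-free orbit without genericity may have been noticed before. We recall, but could not confirm, a note of Coregliano from about 2015, and we claim no novelty for that special case. Generic periodicity of other input-free piecewise affine systems is proved in [3, 4, 14]. Section 6 adapts their comparison of itinerary growth with contraction to systems with input.

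Finite automata can be realized by threshold units [12], and by LIF neurons of any leak [15]. The closest impossibility results are due to Šíma [17, 18]. He showed that a threshold network with *one* saturated-linear analog unit recognizes no non-regular deterministic context-free language, while two such units recognize all of them and three are Turing complete. We allow any number of analog units, provided that they communicate by spikes. Example 1 is a relative of the cut languages of [19]. Maass [10] simulated Turing machines with continuous-time spiking neurons, and we borrow his idea of storing data in the offset between spike trains. Finally, we use fixed point sets of contractions [6, 11]. Bounding an arbitrarily switching iteration by the extremal elements of such a set follows Li et al. [9].

**Notation.** The input alphabet is $\Sigma$, and $q=|\Sigma|$. The indicator of a statement is $\mathbf 1[\cdot]$, and $\|\cdot\|$ is the infinity norm. The function $\operatorname{sign}$ takes values in $\{-1,0,1\}$. A sequence $x$ is *$p$-periodic from $T$* if $x(t+p)=x(t)$ for all $t\ge T$. "Almost every" refers to Lebesgue measure.

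## 2 Discrete-time LIF networks

A *LIF network* has $N$ neurons with leak factors $\beta_i\in[0,1)$, thresholds $\theta_i\in\mathbb R$, recurrent weights $W_{ij}$, and input weights $U_{ia}$ that include the biases. We write $\beta=\max_i\beta_i$.

**Dynamics.** On input $a(1),a(2),\dots$, the potentials $V$ and spikes $S$ satisfy
$$V_i(t)=\beta_i\big(1-S_i(t-1)\big)V_i(t-1)+\sum_jW_{ij}S_j(t-1)+U_{i,a(t)},\qquad S_i(t)=\mathbf 1[V_i(t)\ge\theta_i].\tag{1}$$

Our inductions use a more general model.

**Definition 1 (Controlled network).** A controlled network $\mathcal N$ has a finite set $\mathcal C$ of control states and arbitrary maps $J$ and $\delta$. With $S$ as in (1), it evolves by
$$V_i(t)=\beta_i\big(1-S_i(t-1)\big)V_i(t-1)+J_i\big(c(t-1),a(t)\big),\qquad c(t)=\delta\big(c(t-1),a(t),S(t)\big).\tag{2}$$
The *trace* of a run is the sequence $(c(t),S(t))$. The network is *input-free* if $a(t)$ is constant.

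Network (1) is the case $c(t)=S(t)$. The control can also model synaptic delays, or a decoder that turns spikes into symbols and feeds them back.

**State space.** Let $\mathcal J$ be the finite set of currents $J_i(c,a)$. Fix $R>0$ with $\|V(0)\|\le R$ and $|j|\le(1-\beta)R$ for all $j\in\mathcal J$. The set $\mathcal Z=\mathcal C\times[-R,R]^N$ is invariant for every $\theta$.

**Muting a neuron.** Let $\mathcal N^{-i}$ be obtained by deleting neuron $i$ and setting $S_i=0$ in $\delta$. While neuron $i$ is silent, the rest of $\mathcal N$ evolves as $\mathcal N^{-i}$, and $V_i$ follows the *muted recursion*
$$y(t)=\beta_iy(t-1)+J_i\big(c(t-1),a(t)\big).\tag{3}$$
Neither $\mathcal N^{-i}$ nor (3) involves $\theta_i$.

**Languages.** We let the network decide when to read, so that it has unlimited time to compute.

**Definition 2 (Recognition).** Fix an initial state and sets $\mathcal C_{\rm acc}\subseteq\mathcal C_{\rm read}\subseteq\mathcal C$. Step $t$ consumes the next symbol if $c(t-1)\in\mathcal C_{\rm read}$, and receives an extra blank symbol otherwise. A word is accepted if the network consumes it, then reaches $\mathcal C_{\rm read}$, and first does so in $\mathcal C_{\rm acc}$. The network is *real-time* if $\mathcal C_{\rm read}=\mathcal C$.

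### 2.1 Neuron maps

At each step, neuron $i$ applies a map from the finite family
$$\mathcal F_i=\{y\mapsto\rho y+j\ :\ \rho\in\{0,\beta_i\},\ j\in\mathcal J\}.$$
These are order-preserving contractions of $[-R,R]$. The input and the past trace determine which map is applied.

**Lemma 1 (Periodic signs).** Let $\mathcal E\subset\mathbb R$ be finite and let $p\ge1$. There is $T'$ with the following property. If $y(0)\in[-R,R]$ and $y(t+1)=f_t(y(t))$ for a $p$-periodic sequence $f_t\in\mathcal F_i$, then $\operatorname{sign}(y(t)-e)$ is $p$-periodic from $T'$ for every $e\in\mathcal E$.

**Lemma 2 (Rounding).** Let $\varepsilon>0$. Round the potentials initially and at each step to a finite subset of $[-R,R]$, with error less than $(1-\beta)\varepsilon$. The resulting finite automaton reproduces the trace of every run along which $|V_i(t)-\theta_i|\ge\varepsilon$ for all $i$ and $t$.

See Appendix A for both proofs.

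## 3 Set-based operators

To follow all input streams at once, we let the dynamics act on sets. For $\mathcal V\subseteq\mathcal Z$, let $F(\mathcal V)$ be the set of states reached from $\mathcal V$ in one step of (2) under some $a\in\Sigma$. The sets $F^k(\mathcal Z)$ decrease with $k$.

**Definition 3 (Separation).** Neuron $i$ is *separated* if there are $k$ and $\varepsilon>0$ such that $|V_i-\theta_i|\ge\varepsilon$ on $F^k(\mathcal Z)$. A network is separated if all its neurons are.

**Definition 4 (Finite-state network).** The *spike map* of a real-time network sends each input word to the spike sequence produced from $V(0)=0$. The network is *finite-state* if a finite automaton with output computes this map.

A separated network is finite-state: use a table for the first $k$ steps and Lemma 2 afterwards.

The thresholds prevent $F$ from being a contraction. We recover a contraction when a muted neuron is driven by a finite deterministic automaton $\mathcal Q$. Suppose that the transition $s\xrightarrow{a}s'$ applies $y\mapsto\beta_iy+j(s,a)$, where $j(s,a)\in\mathcal J$. A *closed class* $\mathcal G$ is a nonempty strongly connected set of states that no transition leaves. On tuples $(\mathcal U_s)_{s\in\mathcal G}$ of nonempty compact subsets of $[-R,R]$, define
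$$H(\mathcal U)_{s'}=\bigcup_{s\in\mathcal G,\ s\xrightarrow{a}s'}\big(\beta_i\,\mathcal U_s+j(s,a)\big).$$

The next lemma is the graph-directed form [11] of the fixed point and trajectory bounds in [6, 9].

**Lemma 3 (Fixed point set).** The operator $H$ has a unique fixed point $\mathcal U^\star$. Let $M_{\mathcal G}$ be the greatest element of $\bigcup_s\mathcal U^\star_s$. For every $n\ge1$:

1. along every path of length $n$ in $\mathcal G$, $y(n)\le M_{\mathcal G}+2R\beta_i^n$ for all $y(0)\in[-R,R]$;
2. along some path of length $n$ in $\mathcal G$, $y(n)\ge M_{\mathcal G}-2R\beta_i^n$ for all $y(0)\in[-R,R]$.

*Proof.* The tuples form a complete metric space under the maximum of the Hausdorff distances. Each affine map multiplies Hausdorff distance by $\beta_i$, and taking unions does not increase the maximum. Banach's theorem gives $\mathcal U^\star$.

A trajectory that starts in $\mathcal U^\star$ stays there. Since $\mathcal U^\star=H^n(\mathcal U^\star)$, one such trajectory of length $n$ ends at $M_{\mathcal G}$. Any two trajectories along the same path end within $2R\beta_i^n$ of each other. Both claims follow. ∎

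## 4 Properties of every LIF network

This section makes no genericity assumption.

### 4.1 Uniform periodicity without input

For a finite set $\mathcal E\subset\mathbb R$ containing the thresholds, the *$\mathcal E$-type* of a state $(c,V)$ consists of $c$ and all the signs $\operatorname{sign}(V_i-e)$, $e\in\mathcal E$.

**Theorem 1.** For every input-free controlled network and every such $\mathcal E$, there are $T$ and $p$ such that, from every initial state in $\mathcal Z$, the sequence of $\mathcal E$-types is $p$-periodic from $T$.

*Proof.* It suffices to prove the statement for traces. A periodic trace selects periodic neuron maps, and Lemma 1 then gives the statement for types.

We use induction on $N$. For $N=0$, the network iterates a map on the finite set $\mathcal C$. For $N\ge1$, choose $T_0,p_0$ that work for all the networks $\mathcal N^{-i}$. Let $T'$ be given by Lemma 1 for $\mathcal E$, $p_0$ and all $i$. Put $D=T_0+T'+p_0$.

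*A long silence is permanent.* Suppose that neuron $i$ is silent at times $t_0,\dots,t_0+D$. From the state at $t_0$, run $\mathcal N^{-i}$ and the muted recursion (3) forever. This run agrees with the true run as long as $y<\theta_i$.

The trace of $\mathcal N^{-i}$ is $p_0$-periodic from $t_0+T_0$. By Lemma 1, $\operatorname{sign}(y-\theta_i)$ is $p_0$-periodic from $t_0+T_0+T'$. It is negative for a full period after that time, so it is negative forever. Thus neuron $i$ never fires again, and the true trace is $p_0$-periodic from $t_0+T_0$.

*Frequent spikes leave finitely many states.* Call a time $t\ge D+1$ *fresh* if every neuron fires at least once during $t-D-1,\dots,t-1$. At a fresh time, each potential has the form $\sum_{k=0}^{m}\beta_i^kj_k$, with $m\le D$ and $j_k\in\mathcal J$. The state therefore belongs to a finite set, of size $K$ say, that does not depend on the initial state.

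If the times $D+1,\dots,D+1+K$ are all fresh, a state repeats among them, and the run has period at most $K$ from then on. Otherwise a long silence begins at some $t_0\le K$. In both cases, $T=K+D+1$ and $p=p_0\,K!$ work. ∎

**Remark 1.** Since there are finitely many periodic traces and the neuron maps contract, the potentials converge to one of finitely many periodic sequences. This includes the exceptional parameters of [1]. At those parameters, a limit may touch a threshold that the run approaches from below forever.

### 4.2 Pumping with input

The uniformity in Theorem 1 lets us start the input-free analysis after an arbitrary prefix.

**Theorem 2 (Pumping).** Let a controlled network with real parameters recognize $\mathcal L$.

1. There is $D$ such that, from every state in $\mathcal Z$, the network reaches $\mathcal C_{\rm read}$ within $D$ steps or never.
2. For all words $v,w$, there are $n_0$ and $p\ge1$ such that
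$$uv^nw\in\mathcal L\iff uv^{n+p}w\in\mathcal L\qquad\text{for all }u\in\Sigma^*\text{ and }n\ge n_0.\tag{4}$$

*Proof.* Apply Theorem 1 to the network that always receives the blank. Any control state that occurs does so before the end of the transient and one period. This proves the first claim.

For the second claim, we first show that acceptance of $w$ from a reading state $(c,V)$ depends only on a type. By the first claim, acceptance occurs within $K=(D+1)|w|$ steps or not at all. Up to time $K$, the potential of neuron $i$ is $f(V_i)$, where $f$ is a composition of at most $K$ maps from $\mathcal F_i$.

Let $\mathcal E$ contain $f^{-1}(\theta_i)$ for every $i$ and every such nonconstant $f$, including the identity. By induction on time, two states of the same $\mathcal E$-type have the same trace while processing $w$, up to time $K$. Thus $w$ is accepted from both or from neither.

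Assume that $v$ is nonempty. Add a cyclic pointer into $v$ to the control, and let the network supply itself with the next letter of $v$ whenever it reads. The new network is input-free. Let $T,p_0$ be given by Theorem 1 for this network and $\mathcal E$. They do not depend on $u$.

If the original network never reaches a reading state after $u$, both sides of (4) are false. Otherwise, start the new network from that state. Call a time a *checkpoint* if the control is reading and the pointer is at the start of $v$. Checkpoint number $n$, counted from zero, occurs at a time at least $n$. Its type decides whether $uv^nw\in\mathcal L$. If it does not occur, the word is rejected.

The types include the pointer and are $p_0$-periodic from $T$. If a period contains no checkpoint, then $uv^nw\notin\mathcal L$ for all $n\ge T$. If it contains $m\in\{1,\dots,p_0\}$ checkpoints, then checkpoints $n$ and $n+m$ have the same type for all $n\ge T$. Hence (4) holds with $n_0=T$ and $p=p_0!$. ∎

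**Corollary 1 (No counting).** Let a controlled network recognize $\mathcal L$.

1. For all words $w_1,\dots,w_m$, the language $\mathcal L\cap w_1^*\cdots w_m^*$ is regular.
2. If $\mathcal L$ is deterministic context-free, then it is regular.
3. If the parameters and the initial state are rational, then $\mathcal L$ is decidable in polynomial time.

*Proof.* (1) Write $w\sim w'$ if $uw\in\mathcal L\iff uw'\in\mathcal L$ for all $u$. Prepending a word preserves this equivalence, and $\mathcal L$ is a union of its classes.

Let $\mathcal Y$ be a regular subset of the class of $w$. By (4), $v^*\mathcal Y$ is the union of the regular sets $v^n\mathcal Y$ for $n<n_0$ and $v^n(v^p)^*\mathcal Y$ for $n_0\le n<n_0+p$, each of which lies in one class. Start with the empty word and apply this to $v=w_m,\dots,w_1$. Then $w_1^*\cdots w_m^*$ is a finite union of regular sets, each contained in $\mathcal L$ or disjoint from it.

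(2) Jančar and Šíma [7] prove the following for every non-regular deterministic context-free $\mathcal L$. There are nonempty words $v,x,w,y,z$ and a language $\mathcal L'$, equal to $\mathcal L$ or its complement, such that for all $m\ge0$ and $n\ge1$,
$$\big(vx^mwy^{n-1}z\notin\mathcal L'\ \text{ and }\ vx^mwy^nz\in\mathcal L'\big)\iff m=n.$$
Apply (4) to the pair $(y,z)$ and take $m=n>n_0$. The left side then also holds for $(m,n+p)$, a contradiction.

(3) By Theorem 2, a word of length $n$ requires $O(n)$ steps of simulation, on rationals with $O(n)$ bits. ∎

**Remark 2.** The first item excludes $\{a^nb^n\}$, majority, balanced parentheses, palindromes, copying, and every non-regular unary language. Conversely, every regular language is recognized by a network (1); see Appendix B.

## 5 The critical leak for finite-state behavior

We now consider real-time networks with $q\ge2$ and fixed leak factors. Theorems 3 and 4 together show that almost every network (1) is finite-state exactly when $q\beta\le1$.

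### 5.1 At or below the critical leak

After $k$ steps, there are $q^k$ input words, and the initial potential contributes only $O(\beta^k)$. At $q\beta=1$ these rates balance. We gain the missing factor by showing that a potential that stays silent and ends near its threshold must avoid certain input words.

**Theorem 3.** Suppose that $q\beta\le1$. For every $\mathcal C$, $J$ and $\delta$, the controlled network is separated, and hence finite-state, for almost every $\theta\in\mathbb R^N$.

*Proof.* We use induction on $N$, the case $N=0$ being trivial. For fixed $k$ and $\varepsilon$, the condition in Definition 3 is semialgebraic in $\theta$. The set of thresholds for which neuron $i$ is not separated is therefore Borel.

By Fubini's theorem and the induction hypothesis, it suffices to fix $i$, fix the other thresholds so that $\mathcal N^{-i}$ is separated, and show that neuron $i$ is separated for almost every $\theta_i$.

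By Lemma 2, there are $k_0$ and a finite deterministic automaton $\mathcal Q$ that reproduces every trace of $\mathcal N^{-i}$ from time $k_0$ on, when started in a suitable state. This automaton drives the muted recursion (3). Lemma 3 gives finitely many numbers $M_{\mathcal G}$, one for each closed class. None of these objects depends on $\theta_i$.

Let $\mathcal D_K$ be the finite set of sums $\sum_{k<m}\beta_i^kj_k$ with $m\le K$ and $j_k\in\mathcal J$. Fix rationals $\theta^-<\theta^+$ such that $[\theta^-,\theta^+]$ contains no $M_{\mathcal G}$. Let $\mathcal B$ be the set of
$$\theta_i\in(\theta^-,\theta^+)\setminus\bigcup_K\mathcal D_K$$
for which neuron $i$ is not separated. Countably many such intervals cover all but finitely many points, so it suffices to show that $\mathcal B$ is null.

*Exit words.* Each state $s$ of $\mathcal Q$ has a word that guarantees one of the following for every starting potential in $[-R,R]$:

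- (a) the muted potential exceeds $\theta^+$ at some time during the word;
- (b) the muted potential is below $\theta^-$ at the end of the word and at all later times, whatever the input.

To construct the word, first move from $s$ into a closed class $\mathcal G$. If $M_{\mathcal G}>\theta^+$, move to the start of a sufficiently long path from Lemma 3(2) and follow it. This gives (a). If $M_{\mathcal G}<\theta^-$, any sufficiently long continuation gives (b), by Lemma 3(1). Both properties survive extension of the word. We can thus fix one *exit word* for each state, all of the same length $L$.

*Covering $\mathcal B$.* Let $\theta_i\in\mathcal B$, $n\ge1$ and $K=k_0+nL+1$. Since neuron $i$ is not separated, there are runs of length $K$ with $V_i(K)$ arbitrarily close to $\theta_i$. Choose one with
$$|V_i(K)-\theta_i|\le q^{-nL},\qquad V_i(K)>\theta^-,\qquad V_i(K)\notin\mathcal D_K.$$
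The last condition implies that neuron $i$ is silent at times $0,\dots,K-1$. From time $k_0$ to time $K$, its potential thus follows (3) along a path of length $nL+1$ in $\mathcal Q$.

Split the first $nL$ steps of this path into blocks of length $L$. No block is the exit word of its starting state: (a) would cause a spike before time $K$, and (b) would give $V_i(K)<\theta^-$. There are at most $|\mathcal Q|\,q\,(q^L-1)^n$ paths with this property, and they do not depend on $\theta_i$.

Each path determines $V_i(K)$ up to an error of $R\beta_i^{nL+1}\le Rq^{-nL}$. Therefore $\mathcal B$ is covered by intervals of total length at most
$$2(R+1)\,|\mathcal Q|\,q\,(1-q^{-L})^n.$$
This tends to zero as $n\to\infty$. ∎

### 5.2 Above the critical leak

**Theorem 4.** Suppose that $q\beta>1$. There is a nonempty open set of parameters $(W,U,\theta)$ in which almost every network (1) has an uncomputable spike map. In particular, these networks are not finite-state.

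*Proof.* Assume that $\beta_1=\beta$ and $\Sigma=\{0,\dots,q-1\}$. Put
$$u_a=U_{1a},\qquad f_a(y)=\beta y+u_a,\qquad m=\frac{u_0}{1-\beta},\qquad M=\frac{u_{q-1}}{1-\beta}.$$
Consider the open set defined by
$$m<0<\theta_1<M,\qquad 0<u_{a+1}-u_a<\beta(\theta_1-m)\quad(0\le a\le q-2),\tag{5}$$
and by $\theta_j>\max_a|U_{ja}|/(1-\beta_j)$ for $j\ne1$. The last condition keeps the other neurons silent until neuron 1 fires.

This set is nonempty. Equally spaced $u_a$ have gaps $(1-\beta)(M-m)/(q-1)$, which are smaller than $\beta(M-m)$ because $q\beta>1$. We can then take $\theta_1$ close to $M$.

By (5), we have $f_0(m)=m$, $f_{a+1}(m)<f_a(\theta_1)$ and $f_{q-1}(\theta_1)>\theta_1$. Hence
$$[m,\theta_1]\subseteq\bigcup_af_a\big([m,\theta_1)\big).\tag{6}$$

We claim that the potentials reached without any spike are dense in $[m,\theta_1)$. Given $y_0$ in this interval, use (6) to choose $y_k\in[m,\theta_1)$ and $a_k$ with $f_{a_k}(y_k)=y_{k-1}$. Apply the word $a_k\cdots a_1$ from the potential $m$. By order preservation, the trajectory stays at or below $y_k,\dots,y_0$, and so strictly below $\theta_1$. It ends within $\beta^k(\theta_1-m)$ of $y_0$.

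A starting potential close enough to $m$ also produces no spike and ends arbitrarily close to the same point. Such potentials are reached silently from $0$ by repeating the symbol $0$. This proves the claim.

Now take two values $\theta_1'<\theta_1$ satisfying (5), with all other parameters equal. Some word leads the network with threshold $\theta_1$ silently into $(\theta_1',\theta_1)$. The network with threshold $\theta_1'$ fires on this word. Different values of $\theta_1$ therefore give different spike maps.

The parameters that produce a given spike map form a Borel set. Within our open set, it is null by Fubini's theorem. Only countably many maps are computable. ∎

**Example 2 (Example 1 continued).** Here $m=0$, and (6) holds with $\beta=2/3$ and $\theta_1=2$. As above, the silently reachable potentials are dense in $[0,2)$. Start a backward sequence at $y_0=2$. Then $y_1=3/2$, and $y_k=\frac32(y_{k-1}-a_k)$ has denominator exactly $2^k$. The points $y_1,y_2,\dots$ are thus distinct elements of $(0,2)$.

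From a potential $y\in[0,2)$, the word $a_k\cdots a_1$ causes a spike if and only if $y\ge y_k$. These words distinguish infinitely many reachable potentials, so the language is not regular.

### 5.3 Sufficient precision

Strictly below the critical leak, the automaton has an explicit size bound.

**Proposition 1.** Let $0<q\beta<1$ and $k\ge1$. Fix $W$ and $U$, and draw the thresholds independently with densities at most $\phi$. With probability at least
$$1-4\phi RN\,2^N(k+1)^N(q\beta)^k,$$
rounding with error less than $(1-\beta)R\beta^k$ reproduces the spike map of (1) on words of every length.

*Proof.* Fix $i$ and the other thresholds. At a time $t$ of any run from $V(0)=0$, let $t_0$ be the last earlier spike time of neuron $i$, or $0$ if there is none. Put $m=\min(k,t-t_0)$. Then $V_i(t)$ is within $R\beta^k$ of the discounted sum of its last $m$ currents.

These currents are determined by $S(t-m)$, the last $m$ symbols, and the first spike time in $[t-m,t-1]$, if any, of each other neuron. Indeed, neuron $i$ is silent after time $t-m$ in this window. Every other neuron is silent before its first spike, and its potential is determined by the currents afterwards.

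The discounted sums therefore belong to a set that does not depend on $\theta_i$ and has at most
$$\sum_{m=0}^k2^Nq^m(m+1)^{N-1}\le2^N(k+1)^Nq^k$$
elements. Each lies within $2R\beta^k$ of $\theta_i$ with probability at most $4\phi R\beta^k$. Take a union bound over the sums and over $i$, and apply Lemma 2 with $\varepsilon=R\beta^k$. ∎

**Remark 3.** For fixed $q$ and $\beta$, and failure probability $\eta$, it follows that $O\big(N\log(N+1)+\log(2+\phi R/\eta)\big)$ bits per neuron suffice.

## 6 Revisiting the reset rule

A common variant subtracts $\theta_i$ after a spike instead of resetting to zero. Absorbing the term $-\beta_i\theta_i$ into $W_{ii}$ preserves Lebesgue measure on the parameters and gives
$$V_i(t)=\beta_iV_i(t-1)+\sum_jW_{ij}S_j(t-1)+U_{i,a(t)}.\tag{7}$$
Theorem 1 fails for (7), because one neuron can implement a contracted rotation with irrational rotation number [8]. We can still describe almost every network.

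**Proposition 2.** Let $\mathcal X\subseteq\Sigma^*$ be closed under taking contiguous subwords. Suppose that it has $O(\lambda^k)$ words of length $k$, where $\lambda\beta<1$. For every $W,U$ and almost every $\theta$, the spike map of (7) agrees on $\mathcal X$ with a finite automaton.

*Proof.* Choose $L$ with $\lambda\beta(L+1)^{N/L}<1$. Fix $\theta^\circ$ such that no $\theta_i^\circ$ is a fixed point of a nonempty composition of maps from $\mathcal F_i$. This excludes countably many values in each coordinate. Choose $\eta>0$ such that $|f(\theta_i^\circ)-\theta_i^\circ|>4\eta$ for all $i$ and all such compositions $f$ of length at most $L$. A trajectory of $\mathcal F_i$ then comes within $2\eta$ of $\theta_i^\circ$ at most once in any $L$ consecutive times.

Consider all runs of length $k$ from $\mathcal Z$, with input in $\mathcal X$ and $\|\theta-\theta^\circ\|<\eta$. Given such a run, round $V(0)$ to a point $\tilde V(0)$ of a fixed finite $\eta$-net. Let $\tilde V$ follow the same neuron maps as $V$, so that $\|\tilde V(t)-V(t)\|\le\eta$.

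We have $S_i(t)=\mathbf 1[\tilde V_i(t)\ge\theta_i^\circ]$ unless $|\tilde V_i(t)-\theta_i^\circ|\le2\eta$. This equality thus fails at most once per neuron in each block of $L$ times. The neuron maps can be reconstructed from $c(0)$, $\tilde V(0)$, the input, and the times of failure. Hence there are $O\big(\lambda^k(L+1)^{Nk/L}\big)$ possible sequences of maps.

Each sequence confines $V_i(k)$ to a closed interval of length at most $2R\beta^k$. The union $\mathcal I_i^k$ of these intervals is closed and does not depend on $\theta$. Its measure tends to zero.

For almost every $\theta$ with $\|\theta-\theta^\circ\|<\eta$, each $\theta_i$ therefore lies outside some $\mathcal I_i^{k_i}$. Since $\mathcal X$ is closed under subwords, $V_i(t)\in\mathcal I_i^{k_i}$ for all $t\ge k_i$ and all inputs in $\mathcal X$. Lemma 2, whose proof also applies to (7), gives the automaton. Countably many of these neighborhoods cover all admissible $\theta^\circ$. ∎

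**Corollary 2.** Consider real-time networks (7).

1. If $q\beta<1$, almost every network is finite-state. If $q\beta>1$, a set of networks of positive measure is not.
2. For every $\beta<1$, almost every network recognizes only languages whose intersection with each set $w_1^*\cdots w_m^*$ is regular.

*Proof.* For $q\beta<1$, take $\mathcal X=\Sigma^*$. For $q\beta>1$, the proof of Theorem 4 applies, since it uses only the dynamics up to the first spike. For the second item, the subwords of $w_1^*\cdots w_m^*$ have polynomial growth, and there are countably many such sets. ∎

## 7 Universal computation with two time constants

A *current-based* neuron [13] filters its total weighted input $x(t)$ before integrating it:
$$I(t)=\alpha I(t-1)+x(t),\qquad V(t)=\beta\big(1-S(t-1)\big)V(t-1)+I(t).\tag{8}$$
Lemma 1 uses the fact that one decaying exponential never changes sign. A difference of two exponentials can change sign arbitrarily late, and we use this to build a timer.

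**Timer.** Take $\alpha=\frac14$, $\beta=\frac12$, threshold $1$, $I(0)=\frac12$ and $V(0)=0$. Given binary signals $\sigma$ and $h$ with $\sigma(0)=h(0)=0$, supply the input
$$x(t)=\tfrac38+2\sigma(t)-\tfrac12\sigma(t-1)-2h(t)+h(t-1).$$
Define the auxiliary quantities
$$f(t)=\tfrac14f(t-1)+2h(t),\qquad g(t)=V(t)-1+f(t),$$
with $f(-1)=f(0)=0$. The timer is *idle* if $g\in[-1,0)$, which holds initially. To *charge* it on $[t_1,t_2]$, set $\sigma=1$ at $t_1$ and $h=1$ throughout $[t_1,t_2]$. Both signals are zero otherwise.

**Lemma 4 (Timer).** An idle timer remains idle and silent until it is charged. Suppose that it is idle at $t_1-1$, is charged on $[t_1,t_2]$, and is not charged again before $t^\star+2$, where $t^\star=2t_2-t_1+1$. Then its next spike occurs at $t^\star$, and it is idle at $t^\star+1$.

*Proof.* Induction in (8) gives $I(t)=\frac12+2\sigma(t)-f(t)+\frac12f(t-1)$. Hence
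$$g(t)=2\sigma(t)+\begin{cases}\frac12g(t-1),&S(t-1)=0,\\[2pt] \frac12\big(f(t-1)-1\big),&S(t-1)=1.\end{cases}$$
The neuron fires exactly when $g\ge f$, and $0\le f\le\frac83$ always. This proves the first statement.

During charging, $g(t_1)\in[\frac32,2)$ and $f\ge2>g$, so there is no spike. Put $n=t_2-t_1$. Up to the next spike,
$$g(t_2+m)=2^{-n-m}g(t_1),\qquad f(t_2+m)=4^{-m}f(t_2).$$
The spike occurs at the least $m$ with $2^{m-n}\ge f(t_2)/g(t_1)$. This ratio lies in $(1,\frac{16}9]$, so $m=n+1$. Finally, $f(t^\star)\le\frac23$ gives $g(t^\star+1)\in[-\frac12,0)$. ∎

**Theorem 5 (Universality).** Let $\mathcal L\subseteq\Sigma^*$ be recursively enumerable, and let $\#$ be an end marker. Some network with rational parameters and initial state recognizes $\mathcal L\#$. It consists of six neurons (8) with $(\alpha,\beta)=(\frac14,\frac12)$ and finitely many neurons (1).

*Proof.* A deterministic two-counter machine with one-way input recognizes $\mathcal L\#$ [5, 12]. We use the acceptance convention of Definition 2. Let $n_1(k),n_2(k)\ge0$ be its counters after $k$ steps, and let $\Delta_\ell(k)=n_\ell(k+1)-n_\ell(k)\in\{-1,0,1\}$. We may assume that $n_\ell(0)=n_\ell(1)=0$. Put $n_0\equiv0$ and $\Delta_0\equiv0$.

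We connect six timers to a finite controller
$$d(t)=\delta\big(d(t-1),a(t),S(t-1)\big),\tag{9}$$
where $S$ denotes the timer spikes. The timer inputs at time $t$ are functions of $d(t-1)$. A spike at time $t$ can thus affect them from time $t+2$ on. Appendix B realizes this controller with neurons (1).

*Encoding.* There are three lanes $\ell=0,1,2$, with two timers each. The controller generates ticks $\tau_\ell(0)<\tau_\ell(1)<\cdots$ in each lane, beginning with the fixed values $\tau_\ell(0)=1$ and $\tau_\ell(1)=6$. We maintain
$$\tau_0(k+1)-\tau_0(k)=5(k+1),\qquad\tau_\ell(k)=\tau_0(k)+n_\ell(k).\tag{10}$$
Since $n_\ell(k)\le k$, this implies $\tau_0(k)\le\tau_\ell(k)<\tau_0(k+1)$.

*One machine step.* The controller stores the machine's finite state. At time $\tau_0(k)$ it also knows which counters are zero, because exactly those lanes tick together with lane 0. At this time it is reading or accepting exactly when the machine is, and it reads at no other time. By time $\tau_0(k)+1$, it has the next machine state and the increments $\Delta_\ell(k)$.

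*Producing the ticks.* Timer number $k\bmod2$ of lane $\ell$ is charged on $[\tau_\ell(k),\tau_\ell(k+1)]$. By Lemma 4, it fires at $t^\star=2\tau_\ell(k+1)-\tau_\ell(k)+1$. The controller then schedules
$$\tau_\ell(k+2)=t^\star+4+\Delta_\ell(k+1)-\Delta_\ell(k).$$
Both increments are known by then, since $t^\star\ge\tau_0(k+1)+2$. The delay after $t^\star$ is between 2 and 6. The controller can therefore react in time, and the timer is idle before it is charged again. Moreover,
$$\tau_\ell(k+2)-2\tau_\ell(k+1)+\tau_\ell(k)=5+n_\ell(k+2)-2n_\ell(k+1)+n_\ell(k),$$
which preserves (10).

Because the lanes remain interleaved, the controller needs only the machine state, the last three increments of each counter, the tick indices modulo 6, bounded countdowns, and the previous timer signals. It is therefore finite. It reads and accepts exactly as the machine does. ∎

**Remark 4.** By (10), $k$ steps of the counter machine take $O(k^2)$ network steps. The construction needs exact arithmetic, since each timer has its resting potential exactly at its threshold. Theorem 2 shows that no such tuning allows counting with one time constant per neuron.

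## 8 Conclusion

We showed that recurrent LIF networks with reset to zero cannot count, for any real weights and any running time. Almost all of them are finite automata exactly when $q\beta\le1$. Above this value they can have infinitely many distinguishable states, but they still recognize no non-regular deterministic context-free language. A second time constant in six neurons gives universal computation. Two questions remain open for reset by subtraction: the critical case $q\beta=1$, and whether a network with rational parameters can count.

## Appendix A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The composition over one period is a contraction, so the recursion has a unique $p$-periodic solution $\bar y$ in $[-R,R]$. If $\rho_t$ is the slope of $f_t$, then
$$y(t)-\bar y(t)=\rho_{t-1}\cdots\rho_0\,\big(y(0)-\bar y(0)\big).$$
This difference has absolute value at most $2R\beta^t$. Its sign is constant for $t\ge p$, since either all slopes are positive or the product vanishes by time $p$.

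There are finitely many $p$-periodic sequences in $\mathcal F_i$. We can thus choose $T'\ge p$ such that $2R\beta^{T'}$ is smaller than every nonzero number $|\bar y(t)-e|$ that arises from them. For $t\ge T'$, the sign of $y(t)-e$ equals the sign of $\bar y(t)-e$ when the latter is nonzero. Otherwise it equals the constant sign of $y(t)-\bar y(t)$. In both cases it is the same at $t$ and $t+p$. ∎

*Proof of Lemma 2.* The rounded network computes its spikes from the rounded potentials. While its trace agrees with the exact trace, both networks apply the same neuron maps. An error less than $\varepsilon$ is then followed by an error less than $\beta\varepsilon+(1-\beta)\varepsilon=\varepsilon$. Such an error changes no spike, and hence no control state. The claim follows by induction. ∎

## Appendix B. Finite control by LIF neurons

We use the classical construction of [12] to realize (9) with $r\ge0$ timers. For each controller state $d$, symbol $a$ (including the blank) and pattern $s\in\{0,1\}^r$, take a neuron with leak $0$, initial potential $0$, threshold $r+2$, and input
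$$\mathbf 1[d(t-1)=d]+\mathbf 1[a(t)=a]+\sum_{j=1}^r\mathbf 1[S_j(t-1)=s_j].$$
A spike of this neuron represents the state $\delta(d,a,s)$. One further neuron fires only at time $0$ and represents $d(0)$.

By induction, exactly one of these neurons fires at each time $t$, and it represents $d(t)$. Every function of $d(t-1)$ is therefore a linear function of their spikes at time $t-1$. Hence the displayed input and the timer inputs have the form required in (1), with rational weights. The reading and accepting states are sets of spike patterns, as Definition 2 requires. For $r=0$, the construction realizes any finite automaton.
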